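# A short proof of the lower bounds for hit-and-run optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hit-and-run heuristic minimizes a function $f\colon\mathbb R^n\to\mathbb R$ by repeated line searches through its current point, in independent, uniformly random directions. Jägersküpper (2007a) proved that such a heuristic approaches the optimum at an expected rate larger than $1-1/n$. He also proved that halving the distance from the optimum takes at least $0.5\,n$ line searches in expectation, and more than $0.4\,n$ with probability $1-\exp(-\Omega(n^{1/3}))$.

We give a short, self-contained proof of these results. The rate follows from symmetry alone. Both runtime bounds follow from one observation: in each step, the $(n-1)$st power of the distance shrinks at best by a factor that is uniformly distributed on $[0,1]$. For $n\ge2$, any line-search strategy, and any starting point other than the optimum, we obtain that $b$ halvings take at least $1+b(n-1)\ln2$ line searches in expectation, and that $0.4\,bn$ line searches suffice with probability at most $2^{-b(n-5)/10}$.

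## 1 Introduction

In black-box optimization, a function $f\colon\mathbb R^n\to\mathbb R$ can be accessed only by evaluating it. Knowing that a method converges linearly says little about its cost in high dimensions, because the rate may tend to one as $n$ grows. One therefore asks how many steps, as a function of $n$, are needed to halve the approximation error, that is, the distance from the optimum point $x^*$.

Jägersküpper (2007a) answered this question for methods that search along uniformly random lines. His main result has three parts, which are his Theorems 1, 3, and 4. They concern $n\ge4$ and a perfect line search, which returns the point of the line closest to $x^*$.

- The expected factor by which a step reduces the error lies strictly between $1-1/n$ and $1-1/(2n)$. The lower bound holds for every line search.
- Halving the error $b$ times takes at least $bn/2-b+1$ steps in expectation.
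- If $b$ is polynomial in $n$, it takes more than $0.4\,bn$ steps with probability $1-\exp(-\Omega(n^{1/3}))$.

He also sketches an induction that extends the last two parts to arbitrary line searches. We prove all three parts, under the same theorem numbers, and treat arbitrary line searches from the start. The argument needs one change of variables, the exponential distribution, and Markov's inequality. Both runtime bounds come out stronger, and the restriction on $b$ disappears.

Several related bounds are known. Jägersküpper (2007b) bounds the number of samples needed by direct search with isotropic sampling, also with exponentially small failure probability. Akimoto, Auger, and Glasmachers (2018) estimate the expected logarithmic progress of a hit-and-run step and apply a drift theorem. For the (1+1) evolution strategy on the sphere function, this gives a lower bound of $(bn\ln2)/4-1/2$ expected steps, which is weaker than the second statement above. Morinaga, Fukuchi, Sakuma, and Akimoto (2022) combine such an estimate with a negative moment of fixed order to bound the almost-sure asymptotic rate. These two drift arguments do not give the third statement.

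The individual ingredients of our proof are known. The second moment of a random direction underlies the upper bounds of Stich, Müller, and Gärtner (2013, Lemma 3.3). Writing the error as a product of independent factors is familiar from the Kaczmarz method with random directions (Chen and Powell, 2012). Inequality (3) below is a standard estimate for spherical caps; cf. Feige and Schechtman (2002). Products of uniform variables, and the resulting Poisson count, are the classical tools for analyzing pure adaptive search (Patel, Smith, and Zabinsky, 1989; Zabinsky and Smith, 1992). Our contribution is the observation that the cap estimate reduces both runtime bounds to such a product. No result of these papers is assumed below.

## 2 The Framework for Hit-and-Run Methods

Throughout, $n\ge2$, the function $f$ has a unique optimum point $x^*$, and the starting point $x_0$ differs from $x^*$. A *hit-and-run method* performs the following for $i=1,2,\dots$

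1. Draw a vector $v_i$ uniformly from the unit sphere, independently of the history so far. Let $L_i:=x_{i-1}+\mathbb Rv_i$.
2. Select a point $x_i\in L_i$.

The selection may follow any measurable rule. It may use $f$, the line $L_i$, the entire history, and additional randomness, and it may move away from $x^*$. A method that has stopped is regarded as selecting $x_i=x_{i-1}$ from then on. The line search is *perfect* if $x_i$ is always the point of $L_i$ closest to $x^*$.

Let $d_i:=|x_i-x^*|$ be the approximation error. For real $b>0$, the number of steps needed for $b$ halvings is
$$T_b:=\min\{\,i : d_i<2^{-b}d_0\,\},$$
with $\min\emptyset=\infty$. If every line search queries $f$ at least once, lower bounds on $T_b$ apply to the number of $f$-evaluations as well.

## 3 General Lower Bounds

The best reduction factor available in step $i$ is $R_i:=\operatorname{dist}(x^*,L_i)/d_{i-1}$. Thus
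$$d_i\ \ge\ R_i\,d_{i-1},\qquad\text{with equality for perfect line search.}\tag{1}$$

Condition on the history before step $i$, and choose orthonormal coordinates whose first axis points from $x_{i-1}$ to $x^*$. In these coordinates $v_i=(t,y)\in\mathbb R\times\mathbb R^{n-1}$ is still uniform on the unit sphere. The factor $R_i$ is the sine of the angle between $L_i$ and the first axis, which is $|y|$. So, whatever the history, $R_i$ has the distribution of
$$R:=|y|,\qquad (t,y)\text{ uniform on the unit sphere in }\mathbb R\times\mathbb R^{n-1}.$$
Almost surely $0<R<1$, so by induction all $d_i$ are positive and all $R_i$ are well defined. Since the history determines $R_1,\dots,R_{i-1}$, the variables $R_1,R_2,\dots$ are independent copies of $R$, *for every line-search strategy*.

The $n$ squared coordinates of a uniform unit vector have equal expectations and sum to one. Hence $\mathsf E[R^2]=1-1/n$. Since $r^2<r<(1+r^2)/2$ for $0<r<1$,
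$$1-\frac1n\ <\ \mathsf E[R]\ <\ 1-\frac1{2n}.\tag{2}$$

By (1), the conditional expectation of $d_i/d_{i-1}$ given the history is at least $\mathsf E[R]$. For perfect line search it equals $\mathsf E[R]$, so that $\mathsf E[d_k]=\mathsf E[R]^k\,d_0$. In that case $\sum_k d_k/q^k$ has finite expectation for every $q>\mathsf E[R]$, and therefore $d_k=o(q^k)$ almost surely. This establishes the first result.

**Theorem 1.** *Let $n\ge2$. With perfect line search, the hit-and-run method converges linearly to $x^*$ at the expected rate $1-\beta/n$, where $\beta=\beta(n)$ satisfies $0.5<\beta<1$. For every hit-and-run method and in every step, the expectation of $d_i/d_{i-1}$, given the history, is larger than $1-1/n$.*

We turn to the number of steps. Both remaining theorems follow from the next lemma.

**Lemma 2.** *For every hit-and-run method there are independent random variables $U_1,U_2,\dots$, uniform on $[0,1]$, such that almost surely $d_i^{\,n-1}\ge U_i\,d_{i-1}^{\,n-1}$ for all $i$. Consequently, for every integer $k\ge0$,*
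$$T_b\le k\quad\text{implies}\quad U_1\cdots U_k<2^{-b(n-1)}.$$

*Proof.* The two open hemispheres are the graphs $t=\pm h(y)$ of $h(y)=\sqrt{1-|y|^2}$ over the open unit ball of $\mathbb R^{n-1}$. Their surface element is $\sqrt{1+|\nabla h|^2}\,dy=dy/h(y)$. So $y$ has density $c/h(y)$, for a constant $c$ whose value we do not need.

Let $F$ be the distribution function of $R=|y|$. For $0<r\le1$, substituting $y=rz$ gives
$$F(r)=\int_{|y|<r}\frac{c\,dy}{\sqrt{1-|y|^2}}
=r^{n-1}\int_{|z|<1}\frac{c\,dz}{\sqrt{1-r^2|z|^2}}
\ \le\ r^{n-1},\tag{3}$$
because the last integral increases with $r$ and equals one at $r=1$.

As $F$ is continuous, the independent variables $U_i:=F(R_i)$ are uniform on $[0,1]$. By (3) and (1),
$$U_i\le R_i^{\,n-1}\le(d_i/d_{i-1})^{n-1}.$$
Finally, if $T_b=j\le k$, then $U_1\cdots U_k\le U_1\cdots U_j\le(d_j/d_0)^{n-1}<2^{-b(n-1)}$. ∎

For the expected number of steps, put $\lambda:=b(n-1)\ln2$ and $S_k:=-\ln(U_1\cdots U_k)$. By the lemma, $S_k\le\lambda$ implies $T_b>k$. For $k\ge1$, the variable $S_k$ is a sum of $k$ independent standard exponential variables, so it has density $e^{-s}s^{k-1}/(k-1)!$ on $s>0$. Summed over $k\ge1$, these densities equal one. Since also $T_b>0$,
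$$\mathsf E[T_b]=\sum_{k\ge0}\mathsf P\{T_b>k\}\ \ge\ 1+\sum_{k\ge1}\mathsf P\{S_k\le\lambda\}=1+\int_0^\lambda 1\,ds=1+\lambda .$$
Together with $\ln2>1/2$, this gives the second result.

**Theorem 3.** *For $n\ge2$, every hit-and-run method, and every $b>0$,*
$$\mathsf E[T_b]\ \ge\ 1+b(n-1)\ln2\ >\ bn/2-b+1 .$$

It remains to show that much shorter runs are very unlikely.

**Theorem 4.** *For $n\ge2$, every hit-and-run method, every $b>0$, and every integer $k\ge0$,*
$$\mathsf P\{T_b\le k\}\ \le\ 2^{\,k-b(n-1)/2}.$$
*In particular, with probability at least $1-2^{-b(n-5)/10}$, more than $0.4\,bn$ steps are necessary. For any $b=b(n)\ge1$, this probability is $1-\exp(-\Omega(bn))$ as $n\to\infty$.*

*Proof.* We have $\mathsf E\big[U_i^{-1/2}\big]=\int_0^1u^{-1/2}\,du=2$. By Lemma 2, Markov's inequality, and independence,
$$\mathsf P\{T_b\le k\}\ \le\ \mathsf P\big\{(U_1\cdots U_k)^{-1/2}>2^{\,b(n-1)/2}\big\}\ \le\ \frac{2^k}{2^{\,b(n-1)/2}} .$$
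For the second claim take $k=\lfloor0.4\,bn\rfloor$. ∎

## 4 Discussion and Conclusion

The table shows what has replaced each part of the original argument.

| Statement | Jägersküpper (2007a) | Here |
|---|---|---|
| Expected rate | Density of a coordinate, exact evaluation by gamma functions, two estimates of gamma ratios | $R^2<R<(1+R^2)/2$ |
| Expected number of steps | A variant of Wald's equation, proved elsewhere, and a division into halving phases | Lemma 2 and the exponential series |
| Probability bound | Domination of the gains, truncation, Hoeffding's inequality, a tail estimate for single steps, two union bounds | Lemma 2 and Markov's inequality |
| Arbitrary line searches | A further induction on stochastic dominance | Inequality (1) |

Most of the saving comes from multiplying reduction factors instead of adding spatial gains. With additive gains, the scale must be reset after each halving, and rare long steps must be removed before Hoeffding's inequality is useful. The product $U_1\cdots U_k$ covers all halvings at once and already accounts for long steps.

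The exponent $1/2$ in the last proof was chosen for convenience. For $0<a<1$ we have $\mathsf E[U_i^{\,a-1}]=1/a$, and the same calculation gives
$$\mathsf P\{T_b\le a\lambda\}\le\exp\big(-(1-a+a\ln a)\,\lambda\big),$$
where $1-a+a\ln a>0$. So the asymptotic statement of Theorem 4 remains true with any constant below $\ln2\approx0.69$ in place of $0.4$.

In the other direction, for perfect line search, Markov's inequality applied to $d_k^2$ gives $\mathsf P\{T_b>k\}\le4^b(1-1/n)^k$. Hence, for $s>0$, a run of $\lceil(2b\ln2+s)\,n\rceil$ perfect line searches suffices with probability at least $1-e^{-s}$. For large $n$ and $b$, the comparison with uniform factors therefore loses at most a factor of about two in the number of steps.
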